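# Geometrical Margin and Capacity of Multi-Class Discriminant Systems: the Geometric Mean Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The geometrical margin of a discriminant system is the distance from the examples to the decision boundary. With two categories, it is the usual margin of a score of norm one. With $Q\ge3$ categories, each difference of two scores has its own normalization, and the usual margin bounds no longer apply.

We determine the capacity associated with this margin when the scores belong to an arbitrary normed space. Let $H(\epsilon)$ bound the metric entropy of the unit ball. At margin $\gamma$, the capacity is at most $Q$ times the *geometric mean of $H$ over the scales below $\gamma$*, where $H$ is truncated at $QH(\gamma)$. This holds up to absolute constants in the capacity and the margin, with no logarithmic factor. The bound is attained for every $H$ such that $\epsilon^2H(\epsilon)$ is non-increasing.

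For such $H$, linear growth in $Q$ is therefore guaranteed exactly when $\int_0^1\ln H(\epsilon)\,d\epsilon$ converges. This covers kernel machines and boosting. When the integral diverges, there are spaces in which every learning rule needs superlinearly many examples. We also derive a uniform bound on the expected risk, and a learning rule which is optimal within a factor $\ln\ln Q$.

## 1 Introduction

Margin theory explains the performance of a classifier by the distance between the data and its decision boundary. For two categories, this picture agrees with the theorems [5]. Elisseeff, Guermeur and Paugam-Moisy [9] distinguished two notions for several categories: a functional margin, which is a gap between scores, and a geometrical margin, which is a distance. They bounded the risk in terms of the first. Their method applies to any Banach space containing the differences of the scores, and they left the case of boosting for later study.

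This paper treats the second margin at that level of generality. If the two-class capacity of a space of scores is known, how many examples are needed to learn $Q$ categories separated by a geometrical margin? There are only $Q$ scores, but there are $\binom Q2$ normalized boundaries. We show that both counts can be wrong, and that the answer depends on the two-class capacity at all finer scales.

We use the following framework. Let $E$ be a normed space of real functions on a set $\mathcal X$, with $|w(x)|\le\|w\|$ for all $w$ and $x$, and let $B$ be its unit ball. A model is an element $h=(h_1,\dots,h_Q)$ of $E^Q$. No bound is placed on its norm. The sample $s_m$ consists of $m$ independent draws from a distribution $P$ on $\mathcal X\times\{1,\dots,Q\}$, and the expected risk is
$$R(h)=P\{h_y(x)\le h_l(x)\text{ for some }l\ne y\}.$$
Measurability is assumed throughout. The letters $c,C$ denote positive absolute constants which may change from line to line.

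Sections 2 and 3 introduce the capacity measures and discuss earlier work. Section 4 proves the main theorem, and Section 5 converts it into bounds on the risk. Section 6 shows that the theorem is sharp. Section 7 gives applications.

## 2 Capacity for two-class discrimination

With two categories, the single score $h_1-h_2$ can be rescaled to lie in $B$. Generalization is thus governed by the size of $B$.

**Definition 1 (Entropy and profile)** *Let $H_E(\epsilon)$ be the supremum, over finitely supported probability measures $\mu$ on $\mathcal X$, of the logarithm of the $\epsilon$-covering number of $B$ in $L_1(\mu)$. A* profile *is a non-increasing function $H:(0,1]\to[1,\infty]$, extended by $H(\epsilon)=H(1)$ for $\epsilon>1$. It is* regular *if $\epsilon^2H(\epsilon)$ is non-increasing on $(0,1]$.*

We also write $\mathcal N_\infty(\epsilon,B,m)$ for the largest covering number of $B$ in the supremum norm over $m$ points. The next estimates are standard consequences of Sudakov's minoration and Dudley's entropy bound [14].

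**Proposition 1** *The unit ball of a reproducing kernel Hilbert space with $\kappa(x,x)\le1$ has $L_1(\mu)$ entropy at most $C/\epsilon^2$. The absolutely convex hull of a class of indicator functions of VC dimension $v\ge1$ has $L_1(\mu)$ entropy at most $Cv/\epsilon^2$. Both bounds are uniform in $\mu$.*

Two-class margin learning in general Banach spaces is studied by Ashlagi *et al.* [3].

## 3 Geometrical margin for multi-class discrimination

Each input $x$ defines a point in the unit ball of the dual space $E^*$. Its signed distance to the hyperplane on which categories $k$ and $l$ tie is $(h_k-h_l)(x)/\|h_k-h_l\|$.

**Definition 2 (Geometrical margin)** *A model $h$ has geometrical margin $\gamma$ at $(x,y)$ if*
$$h_y(x)-h_l(x)>\gamma\,\|h_y-h_l\|\qquad\text{for all }l\ne y.$$
*The empirical margin risk $R^\gamma_{s_m}(h)$ is the fraction of the sample on which this fails.*

For linear models, this expresses robustness to input perturbations of size $\gamma$. The corresponding capacity is a Natarajan dimension.

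**Definition 3 (Capacity)** *The capacity $d_E(Q,\gamma)$ is the supremum of the integers $n$ with the following property. There are points $x_1,\dots,x_n$ and categories $k_i\ne l_i$ such that, for every choice of $y_i\in\{k_i,l_i\}$, some model has geometrical margin $\gamma$ at all the $(x_i,y_i)$.*

Most multi-class bounds concern the functional margin under one common normalization [9, 11, 15, 16, 22]. Covering each score separately then gives a capacity linear in $Q$. If all scores lie in $B$, a gap larger than $2\gamma$ implies geometrical margin $\gamma$. The converse fails, because the differences $h_k-h_l$ may have unrelated magnitudes.

Pairwise geometrical margins appear in the bounds of Platt, Cristianini and Shawe-Taylor [21] and of Guermeur and Monfrini [12], which sum over pairs of categories. Tatsumi and Tanino [23] study their maximization. In Hilbert space, random projection [2] and parameter counting [7] give $Q/\gamma^2$ up to logarithms, but that argument is specific to the Euclidean norm. For general spaces, we know of no earlier bound better than treating the $\binom Q2$ pairs separately.

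## 4 Bound on the capacity

**Definition 4 (Truncated geometric mean)** *For a profile $H$ and $\gamma\in(0,1]$ with $H(\gamma)<\infty$, set*
$$\bar H_Q(\gamma)=\exp\left(\frac1\gamma\int_0^\gamma\ln\min\{H(\epsilon),\,QH(\gamma)\}\,d\epsilon\right).$$

This quantity lies between $H(\gamma)$ and $QH(\gamma)$. Whenever it is used, the conditions on $\gamma$ are understood.

**Theorem 1 (Geometric mean law)** *If $H_E\le H$, then for every $Q\ge2$,*
$$d_E(Q,C\gamma)\le C\,Q\,\bar H_Q(\gamma).$$

The proof writes the differences $h_k-h_l$ as sums of shared vectors. Most of these vectors are approximated coarsely, and successively smaller sets of them are approximated more finely. The decomposition depends on $h$, so it must be described as well. We cannot afford to name one category per vector, or to list the vectors by magnitude, since either would cost $Q\ln Q$.

We repeatedly use the fact that a set of $b$ items has at most
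$$(3+3b/a)^a\tag{1}$$
subsets of size at most $a$.

### 4.1 Routing plans

Let $G$ be a multigraph on $\{1,\dots,Q\}$ with $n$ oriented edges and no loops. For $e=(k,l)$, write $h_e=h_k-h_l$.

**Definition 5 (Routing plan)** *A plan consists of a finite set of* links *$f$, precisions $\epsilon_f>0$, coefficients $a_{ef}\in\{-1,0,1\}$ and weights $\omega_{ef}\ge0$. It* fits *$h$ if there are vectors $z_f\in E$ such that, for all $e$ and $f$,*
$$h_e=\sum_fa_{ef}z_f,\qquad |a_{ef}|\,\|z_f\|\le\omega_{ef}\|h_e\|.\tag{2}$$

**Lemma 1** *There is an absolute constant $C_1\ge1$ with the following property. Let $H$ be a profile and $D=\bar H_Q(\gamma)/H(\gamma)$. For every $G$, there is a family $\mathcal P$ of plans such that each $h\in E^Q$ is fitted by one of them, and*

1. *$\sum_f\omega_{ef}\epsilon_f\le C_1\gamma$ for every plan and every edge;*
2. *$\sum_fH(\epsilon_f)\le C_1Q\bar H_Q(\gamma)$ for every plan;*
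3. *$\ln|\mathcal P|\le C_1Q\sqrt D\,\ln(3D+n/Q)$.*

The construction borrows three devices from graph algorithms: ball growing [4, 20], contraction across scales [18], and passes which stop the growth of large components [10].

**Proof**

We first describe one phase, with parameters $S,\beta\ge2$. Its input is a loopless multigraph with at most $N$ vertices and at most $n$ edges, together with a vector $h_k$ at each vertex.

*Contraction*

The *scale* of an edge $e$ is the least $s\in\{0\}\cup10^{\mathbb Z}$ with $\|h_e\|\le s$. Thus $s\le10\|h_e\|$.

We maintain a partition of the vertices into groups, each with a representative. Initially the groups are singletons. A group is *small* if it has fewer than $S$ vertices, and *large* otherwise.

Process the scales in increasing order. At scale $s$, two distinct groups are neighbours if an edge of scale $s$ joins them. A small group which has a neighbour is called a *node of scale $s$*. Attach the nodes as follows.

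- Attach each node which has a large neighbour to one such neighbour.
- Take a maximal matching among the other nodes. In each matched pair, attach one member to the other.
- Attach each remaining node to any neighbour. By maximality, that neighbour was handled in one of the first two steps.

The attachments form rooted trees of depth at most two. Merge each tree into one group, keeping the representative of its root. Every node is merged with another group. Large groups never merge with each other and never change representative.

After scale $s$, the vector of each vertex is within $4s$ of that of its representative. Indeed, by induction this distance was at most $0.4s$ beforehand. Neighbouring representatives were therefore within $1.8s$, and each representative is replaced by one within $3.6s$.

Give each node $\nu$ a *chain link*. Its vector $z_\nu$ is the vector of the old representative minus that of the new one, so $\|z_\nu\|\le4s$.

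The nodes are distinct sets, any two of which are nested or disjoint. Hence there are at most $2N$ of them. Those containing a given vertex form a chain of length less than $S$, along which sizes and scales strictly increase.

*Ball growing*

For each scale $s$, consider the neighbour graph on the nodes of that scale. Choose a node, and let $U_0\subset U_1\subset\cdots$ be the balls around it. Take the least $r$ such that $|U_{r+1}|\le\beta|U_r|$. Record a breadth-first tree on $U_{r+1}$, delete $U_r$, and repeat in the remaining graph.

Any two neighbouring nodes lie in a common recorded tree, namely the one recorded when the first of them is deleted.

Each edge of a recorded tree is a *tree link*. Its vector is the difference between the vectors of the two representatives, and has norm at most $2s$. If its child has depth $i$, its *height* is $j=r+1-i$.

A tree has at most $|U_{r+1-j}|\le\beta^{1-j}|U_r|$ links of height $j$. The deleted balls partition the nodes. Summing over all trees and scales gives
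$$\#\{\text{links of height }j\}\le2N\beta^{1-j},\qquad 0\le j\le\log_\beta N.\tag{3}$$
The range of $j$ follows from $\beta^r\le|U_r|\le N$. There are at most $2\beta N$ tree links in all.

*Routes*

Let $e=(k,l)$ have scale $s$. Just before that scale is processed, its ends lie

- (a) in the same group, or
- (b) in two distinct small groups, or
- (c) in two distinct groups, at least one of them large.

In case (a), each node containing exactly one end has scale less than $s$. In case (c), both ends belong to large groups after scale $s$, so each node containing either end has scale at most $s$.

We route $e$ by a rule which uses neither its scale nor its case.

Suppose first that some recorded tree contains distinct nodes $\nu\ni k$ and $\nu'\ni l$. Choose such a tree with $\nu$ as small as possible, breaking ties by a fixed rule. Its scale is at most $s$. In cases (a) and (c) this follows from the preceding remarks, and in case (b) a suitable tree exists at scale $s$.

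Follow the chain from $k$ to the representative of $\nu$, then the tree path from $\nu$ to $\nu'$, and then the chain down to $l$. The signed link vectors sum to $h_e$. The route uses at most two tree links of each height.

If no such tree exists, we are in case (a) or (c). Let $k^*,l^*$ be the final representatives of $k,l$, and use
$$h_e=\sum_{\nu\ni k,\ \nu\not\ni l}z_\nu-\sum_{\nu\ni l,\ \nu\not\ni k}z_\nu+(h_{k^*}-h_{l^*}).$$
If $k^*=l^*$, the route is complete. Otherwise we are in case (c), both final groups are large, and
$$\|h_{k^*}-h_{l^*}\|\le9s\le90\|h_e\|.\tag{4}$$
We pass this residual edge to the next phase. The vertices of that phase are the large final groups, carrying the vectors of their representatives. There are at most $N/S$ of them.

All links used for $e$ in this phase have scale at most $s$. Give each tree link on the route weight $20$. On either chain, give the $i$-th used link from the top weight $40\cdot10^{-i}$, starting with $i=0$. Give unused links weight zero. Each used link then has norm at most its weight times $\|h_e\|$.

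*Description*

The coefficients, weights and heights, and the residual multigraph, are determined by the nodes, the final groups and the recorded trees. We now count these data.

Represent each attachment by an edge which witnesses it. These edges form a forest. Label each one by the size of the group created when it was used, or by "large" if that size is at least $S$.

The final groups are the components of this forest. The small groups which occurred are the components obtained by keeping only labels at most $i$, for $1\le i<S$. The nodes are the small groups which are not final. Thus at most $N$ items, chosen among $nS$, determine the nodes and the final groups.

Specify a tree link by a witnessing edge, its direction, the ranks of the two nodes in the chains of its ends, and one bit stating whether the child belongs to the deleted ball. The links for which this bit is set determine the deleted balls as rooted trees. Every other link is a leaf link in the tree with which its parent was deleted. Thus at most $2\beta N$ items, chosen among $4nS^2$, determine the trees and the heights.

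By (1), the logarithm of the number of outcomes of a phase, for a given input multigraph, is at most
$$C\beta N\ln\big(S(3+n/N)\big).\tag{5}$$

*Iteration*

Put $H_0=H(\gamma)$ and $\lambda=1+\ln D$. For $u\ge0$, define
$$\eta(u)=\gamma\exp(-u)+\big|\{\epsilon\in(0,\gamma]:H(\epsilon)>H_0\exp(u)\}\big|,$$
where $|\cdot|$ is Lebesgue measure. This function is decreasing. Monotonicity of $H$ and Fubini's theorem give
$$H(\eta(u))\le H_0\exp(u),\qquad\eta(0)\le2\gamma,\qquad\int_0^{\ln Q}\eta(u)\,du\le\gamma\lambda.\tag{6}$$

In phase $p=0,1,\dots$, use
$$\theta_p=200^p\lambda/2,\qquad\beta_p=2\exp(\theta_p),\qquad S_p=\exp(4\theta_{p+1}).$$
The number of vertices is at most $N_p$, where $N_0=Q$ and $N_p=Q\exp(-4\theta_p)$ for $p\ge1$. Stop when no edge remains.

Set $u_0=0$ and $u_p=\theta_p$ for $p\ge1$. In phase $p$, give chain links precision $\eta(u_p)$, and tree links of height $j$ precision $\eta(u_p+j\theta_p)$. Multiply the weights of that phase by $90^p$. By (4), the resulting plan fits $h$.

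In every phase which is run, $N_p\ge2$ and $u_p+\ln N_p\le\ln Q$. By (3), all arguments of $\eta$ therefore lie in $[0,\ln Q]$. It follows from (6) that
$$\eta(u_p)\le2\gamma\,200^{-p},\qquad\sum_{1\le j\le\log_{\beta_p}N_p}\eta(u_p+j\theta_p)\le\frac{\gamma\lambda}{\theta_p}=2\gamma\,200^{-p}.$$
Phase $p$ thus contributes at most $C\gamma(90/200)^p$ to $\sum_f\omega_{ef}\epsilon_f$. This proves assertion 1.

By (3) and (6), its contribution to $\sum_fH(\epsilon_f)$ is at most
$$2N_pH_0\exp(u_p)\Big(1+\beta_p\sum_{j\ge0}2^{-j}\Big).$$
This is at most $CQH_0\sqrt D$ for $p=0$, and at most $CQH_0\exp(-2\theta_p)$ afterwards. Summation proves assertion 2.

Finally, (5) is at most $CQ\sqrt D\,(\lambda+\ln(3+n/Q))$ for $p=0$. For $p\ge1$, it is at most $CQ\exp(-3\theta_p)(\theta_p+\ln(3+n/Q))$. Summation proves assertion 3. ∎

### 4.2 Proof of Theorem 1

Suppose that $n$ triples $(x_e,k_e,l_e)$ satisfy Definition 3 at margin $4C_1\gamma$. Apply Lemma 1 to the multigraph with edges $(k_e,l_e)$, and put $A=C_1Q\bar H_Q(\gamma)$. Discard unused links. Since $H\ge1$, each plan has at most $A$ links.

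Fix a plan. For each link $f$, let $\mu_f$ be the probability measure proportional to $\sum_e\omega_{ef}\delta_{x_e}$. Choose an $\epsilon_f$-cover of $B$ in $L_1(\mu_f)$ of size at most $\exp H(\epsilon_f)$. There are at most $\exp(A)$ ways to pick one element from each cover.

If the plan fits $h$, write $z_f=\ell_fv_f$, with $\ell_f=\|z_f\|$ and $v_f\in B$. Let $\hat v_f$ be a nearest element of the cover, and set
$$g_e(x)=\sum_fa_{ef}\ell_f\hat v_f(x).\tag{7}$$
When all the $h_e$ are nonzero, (2) gives
$$\sum_e\frac{|g_e(x_e)-h_e(x_e)|}{\|h_e\|}\le\sum_f\sum_e\omega_{ef}|\hat v_f(x_e)-v_f(x_e)|\le\sum_e\sum_f\omega_{ef}\epsilon_f\le C_1\gamma n.$$
For each model supplied by Definition 3, $|h_e(x_e)|>4C_1\gamma\|h_e\|$ on every edge. Hence $g_e(x_e)$ and $h_e(x_e)$ have the same sign on all but at most $n/4$ edges.

For a fixed plan and fixed $\hat v_f$, the values $g_e(x_e)$ are linear in the at most $A$ parameters $\ell_f$. By Sauer's lemma and (1), the tests $g_e(x_e)>0$ produce at most $(3+3n/A)^A$ binary vectors.

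As the plan and the $\hat v_f$ vary, the Hamming balls of radius $n/4$ around these vectors cover the cube. Each ball contains at most a fraction $\exp(-n/8)$ of it. Therefore
$$\frac n8\le C_1Q\sqrt D\ln(3D+n/Q)+A+A\ln(3+3n/A).$$
Since $QD\le A$ and $\ln u\le\sqrt u$, the right-hand side is at most $C\sqrt{A(A+n)}$. Thus $n\le CA$. ∎

## 5 Derived results

Lemma 1 also gives a guaranteed risk for every model, in terms of its geometrical margin error.

**Theorem 2** *Let $H$ be a profile with $H(\epsilon)\ge\ln\big(2mQ\,\mathcal N_\infty(\epsilon,B,2m)\big)$, and put*
$$\Omega=\frac{Q\bar H_Q(\gamma)+\ln(1/\delta)}m.$$
*With probability at least $1-\delta$, every $h\in E^Q$ satisfies*
$$R(h)\le R^{2C_1\gamma}_{s_m}(h)+C\sqrt\Omega,$$
*and every $h$ with $R^{2C_1\gamma}_{s_m}(h)=0$ satisfies $R(h)\le C\Omega$.*

**Proof**

Fix $2m$ examples, and apply Lemma 1 to the complete directed graph. Define $g_e$ by (7), now using covers in the supremum norm on these examples. On all of them,
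$$|g_e(x)-h_e(x)|\le\tau_e:=\sum_f|a_{ef}|\ell_f\epsilon_f\le C_1\gamma\|h_e\|.$$
Flag $(x,y)$ if $g_{(y,l)}(x)\le\tau_{(y,l)}$ for some $l\ne y$. Every misclassified example is flagged. Every flagged example is a margin error at level $2C_1\gamma$.

There are $2m(Q-1)$ tests, each linear in the $\ell_f$. The number of flag vectors is therefore at most
$$\sum_{\text{plans}}\ \prod_f\big(2mQ\,\mathcal N_\infty(\epsilon_f,B,2m)\big)\le\exp\big(CQ\bar H_Q(\gamma)\big)=:Z.$$
Here we used assertions 2 and 3, with $D\le Q$ and $H(\gamma)\ge\ln(2Q)$.

Introduce a ghost sample and exchange paired examples at random, as in [5]. For $mt^2\ge2$, the probability of a deviation larger than $t$ is at most $2Z\exp(-mt^2/8)$. For $mt\ge8$, the probability that some model has zero margin error and risk larger than $t$ is at most $2Z\,2^{-mt/2}$. Both claims follow. ∎

The models with zero margin error form a convex cone. The second bound thus applies to any solution of a convex feasibility problem.

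The next result shows that the capacity determines the best possible risk almost exactly. Call $P$ *$\gamma$-separable* if some model has geometrical margin $\gamma$ almost surely.

**Theorem 3** *Let $v=d_E(Q,\gamma)$ satisfy $2\le v<\infty$. The minimax expected risk over $\gamma$-separable distributions lies between*
$$c\min\{1,v/m\}\qquad\text{and}\qquad Cv\ln\ln(8Q)/m.$$

A *guessing rule* for $V\subset\{1,\dots,Q\}^n$ predicts each coordinate from the other $n-1$. A *pseudo-cube* is a nonempty finite set in which every element has, for each coordinate, a neighbour differing only there. The *DS dimension* of $V$ is the largest number of coordinates on which its projection contains a pseudo-cube.

We use the density theorem of Pabbaraju [19], combined with the orientation lemma of Daniely and Shalev-Shwartz [8]: *if $V$ has DS dimension $s$, some guessing rule errs on at most $Cs$ coordinates of each $y\in V$.* The following lemma repeats the halving algorithm on shrinking lists. The idea of passing through lists comes from [6].

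**Lemma 2** *If $V$ has Natarajan dimension at most $v\ge1$, its DS dimension is at most $Cv\ln\ln(8Q)$.*

**Proof**

We may assume that $V$ is a pseudo-cube on $n\ge v$ coordinates. By the bound of Haussler and Long [13], at most $(3nL^2/v)^v$ of its elements respect given lists of $L$ symbols per coordinate.

Put $T=\lceil\log_2\log_2Q\rceil$, $L_t=2^{2^t}$ for $0\le t\le T$, and $L_{-1}=1$. Given $y\in V$, start with full lists and make passes $t=T,\dots,0$.

At the start of a pass, let $U$ be the set of elements which respect the current lists. Visit the coordinates in order. At coordinate $i$, take as new list the $L_{t-1}$ most frequent symbols in $U$, with a fixed rule for ties. If $y_i$ is missing, record $i$, replace this list by $\{y_i\}$, and keep in $U$ only the elements with that symbol.

The set $U$ always contains $y$, and each record divides $|U|$ by at least $L_{t-1}+1\ge\sqrt{L_t}$. The total number of records is thus at most
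$$\sum_{t=0}^T\frac{v\log_2(3nL_t^2/v)}{2^{t-1}}\le4v(T+1)+4v\log_2(3n/v).$$
The final lists are the singletons $\{y_i\}$. To guess coordinate $i$, run the procedure without testing $y_i$. If $i$ was never recorded, the run is unchanged and the guess is correct.

On a pseudo-cube, every guessing rule errs on at least $n/2$ coordinates on average. Comparison with the displayed bound gives $n\le Cv(T+1)$. ∎

**Proof of Theorem 3**

Given the training inputs and a test input, let $V$ be the set of labellings of these $m+1$ points which are realized with margin $\gamma$, as in [1]. Its Natarajan dimension is at most $v$. By Lemma 2 and the quoted result, some guessing rule makes at most $Cv\ln\ln(8Q)$ errors on each element. Choose this rule independently of which point is the test point. Exchangeability gives the upper bound.

For the lower bound, take $v$ points as in Definition 3 and choose their labels independently and uniformly from their pairs. Give mass $\min\{1/v,1/(2m)\}$ to each of $v-1$ points, and the rest to the last. Each of the former is unseen with probability at least $1/2$, and is then misclassified with probability at least $1/2$. ∎

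## 6 How to attain the bound

We now show that the finer scales in Theorem 1 are necessary.

**Theorem 4** *For every regular profile $H$, there is a normed space $E$ of functions on a countable set such that $H_E\le CH$ and, for all $Q\ge2$ and all $\gamma\in(0,1]$ with $H(\gamma)<\infty$,*
$$d_E(Q,c\gamma)\ge c\,Q\,\bar H_Q(\gamma).$$

Graphs without short cycles are the classical obstruction to sparse spanners [20]. Here they let us reverse the decision on one edge while changing the other edge differences only slightly at that input.

**Proof**

*The space*

For every finite graph $\Gamma$ and positive integers $t,b$ such that $\Gamma$ has girth at least $10t$, create a block of points $(e,i)$, where $e$ is an edge and $1\le i\le b$. Let $\mathcal X$ be the disjoint union of the blocks.

Write $\rho(v,e)$ for the graph distance from a vertex $v$ to the nearer end of $e$. Let $\mathcal A$ consist, for all blocks, of the sets
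$$\{(e,i):\rho(v,e)\le r\}\quad(r<t),\qquad A_{uv}=\{(e,i):\rho(u,e)<\min(t,\rho(v,e))\},$$
where $u,v$ are adjacent in the second case.

The VC dimension of $\mathcal A$ is bounded by an absolute constant. To see this, place $(e,i)$ at the midpoint of $e$. A shattered set lies within distance $t$ of one vertex. All members of $\mathcal A$ which meet it are determined inside the ball of radius $4t$ around that vertex, and this ball is a tree. There they are balls, or intersections of a ball with one side of an edge.

Any four points of a tree can be split into two pairs whose connecting paths meet. A side of an edge cannot separate these pairs. Two balls cannot cut out one pair each, because the difference of the distances to their centres is monotone along every path. Both families therefore have VC dimension at most three, and Sauer's lemma bounds that of their intersections.

Now define the convex symmetric sets
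$$M=\Big\{w:\ \|w\|_\infty\le1,\ \ \sum_x(|w(x)|-\epsilon)_+\le\epsilon H(\epsilon)\text{ for all }\epsilon\in(0,1]\Big\},$$
$$K=M+\operatorname{absconv}\{\mathbb 1_A:A\in\mathcal A\}.$$
Let $E$ be the span of $K$, normed by five times the gauge of $K$. Then $|w(x)|\le\|w\|$ and $B\subset K/4$.

Regularity gives $\int_\epsilon^1H\le\epsilon H(\epsilon)$. Hence, for $a\ge1$ and $\|w\|_\infty\le1$,
$$\#\{x:|w(x)|>\epsilon\}\le aH(\epsilon)\text{ for all }\epsilon\quad\Longrightarrow\quad w\in aM.\tag{8}$$

*Its entropy*

Fix $\mu$ and $\epsilon$ with $H(\epsilon)<\infty$. Given $w\in M$, replace each value by $\operatorname{sign}(w(x))(|w(x)|-\epsilon)_+$. The result has $\ell_1$ norm at most $\epsilon H(\epsilon)$. Set it to zero at the points of mass less than $1/H(\epsilon)$. Round the remaining values toward zero to multiples of $\epsilon$.

Each of these three operations costs at most $\epsilon$ in $L_1(\mu)$. The outcome is $\epsilon$ times an integer vector whose dimension and $\ell_1$ norm are both at most $H(\epsilon)$. There are at most $8^{H(\epsilon)}$ such vectors.

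Proposition 1 and $H(\epsilon)\ge\epsilon^{-2}$ now give a $4\epsilon$-cover of $K$ of size $\exp(CH(\epsilon))$. Thus $H_E\le CH$.

*Choice of a block*

Write $\bar H=\bar H_Q(\gamma)$ and $\alpha=\gamma/100$. We find a block with $Q$ vertices, degrees at most $\Delta$ and at least $cQ\bar H$ points, together with numbers $\epsilon_1\ge\dots\ge\epsilon_t\ge0$, such that
$$\sum_{j=1}^t\epsilon_j=\frac\alpha2,\qquad b\le H(\alpha),\qquad b\Delta^j\le H(\epsilon)\text{ whenever }\epsilon<\epsilon_j.\tag{9}$$

If $H(\alpha)\ge\bar H/100$, take a matching with $\lfloor Q/2\rfloor$ edges, $t=\Delta=1$, $\epsilon_1=\alpha/2$ and $b=\lfloor\min\{H(\alpha),\bar H\}\rfloor$.

Otherwise, set $b=\lfloor H(\alpha)\rfloor$, $\Delta=\bar H/H(\alpha)>100$ and $T=\log_\Delta Q$. Define
$$\varphi(\epsilon)=\log_\Delta\frac{\min\{H(\epsilon),QH(\gamma)\}}{H(\alpha)}.$$
This function is non-increasing, vanishes at $\alpha$, is at most $T$, and has mean one on $(0,\gamma]$. Hence $\int_0^\alpha\varphi\ge100\alpha$ and $T\ge100$.

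The numbers $\epsilon_j'=|\{\epsilon\in(0,\alpha]:\varphi(\epsilon)\ge j\}|$, for $1\le j\le T$, are non-increasing and sum to at least $99\alpha$. Take $t=\lfloor T/50\rfloor\ge T/75$. The first $t$ of them sum to at least $\alpha$. Scaling these down to have sum $\alpha/2$ gives (9).

Take a maximal graph on $Q$ vertices with degrees at most $\lfloor\Delta\rfloor$ and girth at least $10t$. Any two vertices of smaller degree are at distance less than $10t$, since otherwise they could be joined. There are therefore at most $\Delta^{10t}\le Q^{1/5}\le Q/2$ such vertices. The graph has at least $Q\lfloor\Delta\rfloor/4$ edges, so the block has at least $cQ\bar H$ points.

In both cases, for each $v$ and each $j\le t$, at most $2b\Delta^j$ points satisfy $\rho(v,e)<j$.

*Realization of all labellings*

The categories are the vertices. Choose for each point $(e,i)$ one end of $e$ as its label. Put $\tau_j=\sum_{r>j}\epsilon_r$, so that $\tau_0=\alpha/2$ and $\tau_j=0$ for $j\ge t$. On the block, define
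$$h_v=\psi_v+p_v,\qquad\psi_v(e,i)=(t-\rho(v,e))_+,\qquad p_v(e,i)=\pm\tau_{\rho(v,e)},$$
and let these functions vanish elsewhere. The sign is positive when the end of $e$ nearer to $v$ is the chosen label. By the girth condition, this is unambiguous wherever the value is nonzero.

Let $u,v$ be adjacent. Then $\psi_u-\psi_v=\mathbb 1_{A_{uv}}-\mathbb 1_{A_{vu}}$. On the $b$ points of the edge $uv$, we have $|p_u-p_v|=\alpha$. At any other point where this difference is nonzero, the two distances are $j-1$ and $j$ for some $j\le t$, and the nearer end is the same. There, $|p_u-p_v|=\epsilon_j$.

By (9), at most $5H(\epsilon)$ values of $|p_u-p_v|$ exceed $\epsilon$. By (8), $h_u-h_v\in5K$, so
$$\|h_u-h_v\|\le25.$$
Moreover, $\psi_v$ is a sum of $t$ indicators of members of $\mathcal A$. The function $p_v$ is a sum of $t$ functions, the $j$-th equal to $\pm\epsilon_j$ where $\rho(v,e)<j$ and zero elsewhere. Each belongs to $2M$. Thus $\|h_v\|\le10t$.

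Consider a point $(e,i)$ with label $y$. Against the other end of $e$, the gap between scores is $\alpha$ and the norm of the difference is at most $25$. Against a vertex with $\rho=\rho(v,e)\ge1$, the gap is at least $\min(\rho,t)$ and the norm is at most
$$\min\{25(\rho+1),20t\}\le50\min(\rho,t).$$
Every labelling is therefore realized with geometrical margin $\gamma/3000$. ∎

**Corollary 1 (Criterion for linear growth)** *Let $H$ be a finite regular profile. The following are equivalent.*

1. *For every space with $H_E=O(H)$ and every $\gamma>0$, $d_E(Q,\gamma)=O(Q)$ as $Q\to\infty$.*
2. $\displaystyle\int_0^1\ln H(\epsilon)\,d\epsilon<\infty$.

**Proof**

If the integral converges, the truncated geometric mean of any multiple of $H$ is bounded in $Q$, and Theorem 1 applies. If it diverges, $\bar H_Q(1)\to\infty$ by monotone convergence, and Theorem 4 applies. ∎

## 7 Applications

**Boosting.** Let $E$ be the span of a class of base classifiers of VC dimension $v\ge1$. The norm of a function is the infimum of the total absolute weight needed to represent it. Proposition 1 and Theorem 1 give
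$$d_E(Q,\gamma)\le CQv/\gamma^2.$$
In the margin of [22], all gaps are divided by the weight of the whole vote. Here the gap between $k$ and $l$ is divided only by the weight needed to express $h_k-h_l$. Two similar categories may thus be separated by an arbitrarily small share of the vote without affecting the bound.

**Kernel machines.** Likewise, $d_E(Q,\gamma)\le CQ/\gamma^2$ for every kernel with $\kappa(x,x)\le1$.

**Robustness in any norm.** Let $\mathcal X$ be the unit ball of a Banach space $X$, and let $E=X^*$. If $X$ contains almost isometric copies of every $\ell_1^n$, the Hahn–Banach theorem gives $d_E(2,\gamma)=\infty$ for all $\gamma<1$.

Otherwise, $X$ has type $r>1$ by Pisier's theorem (see [14]), so the fat-shattering dimension of $B$ is $O(\epsilon^{-r/(r-1)})$. The inequality $H_E(\epsilon)\le C\,\mathrm{fat}_B(c\epsilon)\ln(2/\epsilon)$ of [17] then gives a polynomial profile. Hence either two categories already have infinite capacity at every margin below one, or the capacity is $O(Q)$ at every margin.

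**Larger spaces.** Theorems 1 and 4 give the following worst-case capacities, for a fixed small $\gamma$ and $Q\to\infty$.

| Profile $H(\epsilon)$ | Worst-case capacity |
|---|---|
| $\epsilon^{-p}$, $p\ge2$ | $\Theta_p(Q\gamma^{-p})$ |
| $\epsilon^{-2}\exp(1/\epsilon)$ | $Q(\ln Q)^{\Theta(1/\gamma)}$ |
| $\epsilon^{-2}\exp(1/\epsilon^2)$ | $Q\exp\big(\Theta(\sqrt{\ln Q}/\gamma)\big)$ |
| $\epsilon^{-2}$ for $\epsilon\ge a$, infinite below, with $a\le c\gamma$ | $Q^{1+\Theta(a/\gamma)}$ |

For scores in $B$ and a functional margin, the counting argument of Section 4.2 with the vectors $z_k=h_k$ gives $CQH(c\gamma)$ in every row. Superlinear growth is therefore specific to the geometrical margin. By Theorem 3, no learning rule can avoid it.

## 8 Conclusion

The geometrical margin controls multi-class generalization in any normed space whose entropy is finite at a fixed fraction of that margin. The worst-case cost per category is a truncated geometric mean of the two-class entropy. For polynomial entropies, this mean is comparable to the entropy at the margin itself. For larger spaces, scales far below the margin can dominate.

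Two questions remain. The law is sharp over all spaces with a given regular profile, but a particular space may have smaller capacity, and we have not characterized that capacity space by space. The passage from capacity to minimax risk also loses a factor $\ln\ln Q$, and we do not know whether this factor is necessary.

## References

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[2] R.I. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 63:161–182, 2006.

[3] Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[4] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32:804–823, 1985.

[5] P.L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Trans. on Information Theory*, 44:525–536, 1998.

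[6] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

[7] A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. In *NIPS*, 2012.

[8] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[9] A. Elisseeff, Y. Guermeur, and H. Paugam-Moisy. Margin error and generalization capabilities of multi-class discriminant systems. Technical Report NC2-TR-1999-051-R, NeuroCOLT2, 1999, revised 2001.

[10] M.L. Fredman and R.E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM*, 34:596–615, 1987.

[11] Y. Guermeur. VC theory of large margin multi-category classifiers. *Journal of Machine Learning Research*, 8:2551–2594, 2007.

[12] Y. Guermeur and E. Monfrini. A quadratic loss multi-class SVM for which a radius-margin bound applies. *Informatica*, 22:73–96, 2011.

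[13] D. Haussler and P.M. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory (A)*, 71:219–240, 1995.

[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[15] Y. Lei, Ü. Dogan, A. Binder, and M. Kloft. Multi-class SVMs: from tighter data-dependent generalization bounds to novel algorithms. In *NIPS*, 2015.

[16] Y. Maximov and D. Reshetova. Tight risk bounds for multi-class margin classifiers. arXiv:1507.03040, 2015.

[17] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152:37–55, 2003.

[18] G.L. Miller, R. Peng, A. Vladu, and S.C. Xu. Improved parallel algorithms for spanners and hopsets. In *SPAA*, 2015.

[19] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[20] D. Peleg and A.A. Schäffer. Graph spanners. *Journal of Graph Theory*, 13:99–116, 1989.

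[21] J.C. Platt, N. Cristianini, and J. Shawe-Taylor. Large margin DAGs for multiclass classification. In *NIPS 12*, 2000.

[22] R.E. Schapire, Y. Freund, P. Bartlett, and W.S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26:1651–1686, 1998.

[23] K. Tatsumi and T. Tanino. Support vector machines maximizing geometric margins for multi-class classification. *TOP*, 22:815–840, 2014.
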